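# How Many Simplex Pivots Does Polyhedral Decomposition Need?

Claude

*Autonomous unpublished manuscript*

Akgül showed that a point of a polyhedron in $\mathbb R^n$ can be decomposed into vertices and extreme rays with $n(2n+1)$ simplex pivots. We determine how far this count can be lowered for polytopes when the pivots may be chosen with unlimited foresight. With $m$ inequalities and $\rho=\min(n,m-n)$, the worst case is $(1+o(1))\,n\log_2\rho$ pivots, provided $\log\rho/\sqrt{\log n}\to\infty$. In particular, cutting a simplex by $o(n)$ inequalities can force $(1-o(1))\,n\log_2 n$ pivots on every algorithm. If the pivots must follow edges, such cuts can force $\Omega(n\log^{3/2}n)$ of them. When the number of inequalities is unrestricted, we find the exact worst case for every $n$.

---

Every point $x$ of a polytope $P=\{y\in\mathbb R^n:Ay\le b\}$ has a representation

$$x=\sum_t\alpha_t v^t,\qquad \sum_t\alpha_t=1,\quad \alpha\ge0,\tag{1}$$

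in which the $v^t$ are vertices of $P$. Grötschel, Lovász, and Schrijver [7] computed one with the ellipsoid method. Akgül [1] did so with at most $n(2n+1)$ simplex pivots, for unbounded polyhedra as well. We ask how many pivots are really needed.

Later work includes a faster algorithm for the scheduling polytope [8] and a recent treatment of strongly polynomial decomposition [3, Lemma A.11]. For the polytopes of finite Markov decision processes, consecutive vertices in (1) can even be taken adjacent [6]. The lower bounds of [10] concern the number of vertices in an approximate representation, which never needs to exceed $n+1$. For the number of pivots on general polytopes, we know of no published subquadratic upper bound and no published superlinear lower bound.

Let $\pi(P,x)$ be the least number of pivots, starting from the slack tableau, that visit the vertices of some representation (1). Intermediate tableaux may be infeasible, and all other computation is free. A lower bound on $\pi$ therefore applies to every algorithm, deterministic or randomized, that obtains its vertices by pivoting. Let $\pi(n,m)$ be the maximum of $\pi(P,x)$ over polytopes in $\mathbb R^n$ given by at most $m$ inequalities and over $x\in P$. Put $\rho=\min(n,m-n)$. Our asymptotic results concern functions $m=m(n)>n$ satisfying

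$$\log\rho\big/\sqrt{\log n}\ \longrightarrow\ \infty .\tag{2}$$

This holds, for example, whenever $m\ge n+n^{\alpha}$ for a fixed $\alpha>0$.

**THEOREM 1:** For all $m>n\ge1$ we have $\pi(n,m)\le n(\log_2\rho+4)$. Under (2),

$$\pi(n,m)=(1+o(1))\,n\log_2\rho .$$

The lower bound is attained by simple polytopes whose matrices have entries $0,\pm1$.

Methods that stay on the edges of $P$ are worse by an unbounded factor.

**THEOREM 2:** Under (2), there are simple $n$-dimensional polytopes with at most $m$ inequalities, and points $x$ in them, such that every edge walk whose vertices contain $x$ in their convex hull has $\Omega\big(n(\log\rho)^2/\sqrt{\log n}\big)$ steps.

Akgül's bound depends on $n$ alone. For polytopes, the best bound of that kind can be given exactly. Let

$$\Lambda(t)=t\lceil\log_2t\rceil-2^{\lceil\log_2t\rceil}+t .$$

**THEOREM 3:** For every $n\ge1$, $\ \max_m\pi(n,m)=\Lambda(n+1)$.

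The upper bounds assert that short pivot sequences exist; we do not bound the work of finding them. They rest on a variant of the theorem that a point of a polytope is the midpoint of two points in faces of about half the dimension, due to Barba et al. [2] and extended by Dobbins [4] and Dobbins and Frick [5]. Our main contribution is the lower bounds with few inequalities. Their proofs use random set systems of the kind familiar from dispersers [13]. They add up costs over many time scales, an idea known from the data structure lower bounds of Pătraşcu and Demaine [11].

Section 1 fixes the model, and Section 2 proves the upper bounds. Section 3 introduces a class of truncated simplices and proves Theorem 3 using exponentially many inequalities. Section 4 imitates that example with few inequalities, and Sections 5 and 6 deduce Theorems 1 and 2. We write $N=n+1$, $[N]=\{1,\dots,N\}$, and $z(T)=\sum_{a\in T}z_a$.

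## 1. PRELIMINARIES

A *tableau* is a choice of basis for the system $Ay+w=b$, in which $y$ is free and $w\ge0$. It has $n$ nonbasic variables. In the initial tableau these are the components of $y$. A *pivot* exchanges one basic and one nonbasic variable, on any nonzero entry. A tableau *visits* the vertex $v$ if all its nonbasic variables are slacks and its basic solution has $y=v$.

By the basis exchange property, two tableaux whose nonbasic sets differ in $t$ variables are exactly $t$ pivots apart. In particular, any two are at most $n$ pivots apart. Each call of the subroutine VERTEX in [1] spends $n$ pivots to visit one vertex. A run of that algorithm thus yields a pivot sequence in our sense that is no longer than the run.

Let $I(v)$ be the set of inequalities tight at $v$. Call $P$ *nondegenerate* if $|I(v)|=n$ at every vertex. Given a list $v^1,v^2,\dots$ of vertices, we say that the inequalities in $I(v^t)\setminus I(v^{t+1})$ are *released* at step $t$. The *length* of the list is its total number of releases. For nondegenerate $P$,

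$$\pi(P,x)=n+\min\{\text{length of a list of vertices with $x$ in its convex hull}\}.\tag{3}$$

Deleting vertices from a list does not increase its length. In a nondegenerate polytope, the length of an edge walk is its number of steps.

The number $\Lambda(t)$ is the least sum of leaf depths in a binary tree with $t$ leaves [9, Section 5.3.1]. It satisfies $\Lambda(1)=0$ and

$$\Lambda(t+t')\le\Lambda(t)+\Lambda(t')+t+t',\quad\text{with equality if }|t-t'|\le1.\tag{4}$$

## 2. THE UPPER BOUND

**LEMMA 1:** Every point $x$ of a polytope $F$ of dimension $d\ge1$ lies on a segment joining a face of dimension at most $\lfloor(d-1)/2\rfloor$ to a face of dimension at most $\lceil(d-1)/2\rceil$.

**PROOF:** The case $d=1$ is clear, and the points with the stated property form a closed set. So assume that $d\ge2$ and that $x=0$ is interior to $F\subset\mathbb R^d$.

The cones over the proper faces of $F$ form a fan. For $y\ne0$, let $C(y)$ be the cone having $y$ in its relative interior, and let $\delta(y)=\dim C(y)$. Let $\Sigma$ be the common refinement of this fan and its negative. The cone of $\Sigma$ with $y$ in its relative interior is $C(y)\cap(-C(-y))$, and its dimension is at least $\delta(y)+\delta(-y)-d$. Hence $\delta(y)+\delta(-y)$ is at most $d+1$ on the rays of $\Sigma$ and at most $d+2$ on its two-dimensional cones.

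Put $t=\lceil(d+1)/2\rceil$. Suppose that every ray $y$ has $\delta(y)>t$ or $\delta(-y)>t$. No ray is of both kinds, and both kinds occur by symmetry. Since $\Sigma$ is the normal fan of a $d$-polytope, its rays are connected through its two-dimensional cones. So some such cone has rays $y,y'$ with $\delta(y)>t$ and $\delta(-y')>t$. Then

$$\delta(y+y')+\delta(-y-y')\ge2t+2\ge d+3,$$

a contradiction.

Thus some ray has $\delta(y),\delta(-y)\le t$, and the smaller of these numbers is at most $\lfloor(d+1)/2\rfloor$. The line through this ray leaves $F$ in faces of dimensions $\delta(y)-1$ and $\delta(-y)-1$. ■

Suppose first that $P$ is nondegenerate. Define $f(1)=0$ and, for $t\ge2$,

$$f(t)=f(\lfloor t/2\rfloor)+f(\lceil t/2\rceil)+\min(t-1,\rho).$$

We claim that each point of a face of dimension at most $t-1\le n$ lies in the convex hull of a list of vertices of that face with length at most $f(t)$. This is trivial if the face is a vertex. Otherwise apply Lemma 1, take lists for the two endpoints by induction, and concatenate them. The joining step is between two vertices of the face, so it releases at most $t-1$ inequalities. It also releases at most $m-n$, since only that many are slack at a vertex. This proves the claim, and (3) gives

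$$\pi(P,x)\le n+f(N).\tag{5}$$

For general $P$, take generic right-hand sides $b'\ge b$ tending to $b$. They define nondegenerate polytopes containing $x$. There are finitely many sequences of at most $n+f(N)$ pivots. So one sequence, with one fixed set of visiting tableaux, serves for infinitely many $b'$. In the limit the basic solutions of these tableaux are feasible, and their convex hull contains $x$. Hence (5) always holds.

By (4), $n+f(N)\le\Lambda(N)$, which is the upper bound in Theorem 3.

For Theorem 1, expand the recursion for $f(N)$. The terms at depth $i$ sum to at most $\min(n,2^i\rho)$, and they vanish if $2^i>n$. The depths with $2^i\le n/\rho$ contribute at most $2n$ in all. At most $\log_2\rho+1$ depths remain, so $n+f(N)\le n(\log_2\rho+4)$.

## 3. TRUNCATED SIMPLICES

Let $T_1,\dots,T_R$ be a list of nonempty subsets of $[N]$, with repetitions allowed, and let $\varepsilon=N^{-3}$. Consider

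$$P=\{z\in\mathbb R^N:\ z\ge0,\ \ z([N])=1,\ \ z(T_i)\ge\varepsilon^i\ \ (1\le i\le R)\}.\tag{6}$$

Eliminating $z_N$ gives $N+R$ inequalities in $n$ variables with coefficients $0,\pm1$. The point $\bar x=(1/N,\dots,1/N)$ satisfies them all strictly. We call $T_i$ *tight* when its inequality is tight. For a vertex $v$, define the increasing sets

$$H_i(v)=\{a\in[N]:v_a>\varepsilon^{i+1}\},\qquad 0\le i\le R.$$

**LEMMA 2:** Let $v$ be a vertex of (6).

(a) $H_0(v)$ has exactly one element, called the *label* of $v$.

(b) If $T_i$ meets $H_{i-1}(v)$, then $T_i$ is not tight and $H_i(v)=H_{i-1}(v)$. Otherwise $T_i$ is tight, and $H_i(v)$ consists of $H_{i-1}(v)$ and one element of $T_i$.

(c) Exactly $n$ inequalities are tight at $v$, and the support of $v$ is $H_R(v)$.

(d) If $v'$ is adjacent to $v$, then $|H_i(v')\setminus H_i(v)|\le1$ for all $i$.

**PROOF:** Write $H_i=H_i(v)$, and let $t_i$ be the number of tight sets among $T_1,\dots,T_i$. Since $\varepsilon<1/N$, the set $H_0$ is nonempty and $H_i$ meets $T_i$. A tight $T_i$ misses $H_{i-1}$. Thus every tight set contributes a new element, and $|H_i|\ge1+t_i$.

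The equation and the tight inequalities form a matrix with $N$ independent columns. On the columns in $H_i$, the only rows that can be nonzero are the equation and the tight sets among $T_1,\dots,T_i$. So $|H_i|\le1+t_i$. Equality holds for every $i$, which gives (a) and (b).

The number of tight inequalities is at most $t_R+N-|H_R|=n$. At a vertex it is at least $n$, and (c) follows.

For (d), the equation and the inequalities tight at both vertices have rank $N-1$. On the columns in $U=H_i(v)\cup H_i(v')$ they therefore have rank at least $|U|-1$. As before, at most $1+t_i=|H_i|$ rows are nonzero there. ■

By (c), $P$ is nondegenerate. Every coordinate of $\bar x$ exceeds $\varepsilon$, so (a) gives:

$$\text{every representation of }\bar x\text{ uses vertices with all $N$ labels.}\tag{7}$$

**PROOF OF THEOREM 3:** List all nonempty proper subsets of $[N]$ in order of nonincreasing size. By Lemma 2(b), the next tight set is always the complement of the current $H_i(v)$. The tight sets at $v$ are therefore the complements of a chain of sets of sizes $1,\dots,n$, beginning with the label.

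Consider the union of these chains over a representation of $\bar x$. Each member costs a separate pivot, namely one that makes the slack of its complement nonbasic. Adjoin $[N]$ as a root, and give every other member a parent in the family that contains it and has one more element. Keep only the paths from the singletons to the root. All $N$ singletons occur by (7).

We claim that a node $X$ with $\ell$ singletons in its subtree has at least $\Lambda(\ell)+|X|-\ell$ proper descendants. This holds for singletons. Suppose $X$ has $q$ children, whose subtrees have $\ell_1,\dots,\ell_q$ singletons. By induction, $|X|\ge\ell$, and (4), its number of proper descendants is at least

$$\sum_i\big(\Lambda(\ell_i)+|X|-\ell_i\big)\ \ge\ \sum_i\Lambda(\ell_i)+(q-1)\ell+|X|-\ell\ \ge\ \Lambda(\ell)+|X|-\ell .$$

At the root this gives $\Lambda(N)$ pivots, matching Section 2. ■

## 4. THE MAIN CONSTRUCTION

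The last proof counted distinct inequalities. When $m=O(n)$, we must instead force the same inequalities to be released many times. We split the list $T_1,\dots,T_R$ into stages. Each stage maps the labels to a smaller set of *cells* and imitates the chains of Section 3 there, for one range of sizes. The maps are chosen so that no ordering of the labels is favorable in many stages at once.

The first ingredient is a short list of sets with a sharp threshold.

**LEMMA 3:** Let $g\ge4$, $c\ge2$, $\beta\ge1$ and $1\le j\le c$ be integers, and let $u$ be a positive multiple of $g$. Put

$$Q=4\beta cu,\qquad \Gamma=(2e\beta)^{18g^2c^2}.$$

There is a list of at most $\Gamma u/c$ nonempty subsets of $[Q]$ such that

(a) every set of at most $ju$ cells is disjoint from some member;

(b) every set of at least $(j+1/g)u$ cells is disjoint from fewer than $u/g$ members, counted with multiplicity.

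**PROOF:** Let $\kappa=2c\ln(2e\beta)$. The number of subsets of $[Q]$ with at most $2cu$ elements is at most $(eQ/(2cu))^{2cu}=e^{\kappa u}$.

Form a random set by drawing $d=\lceil3\kappa g^2Q/u\rceil$ cells independently and uniformly. It misses a given set of $ju$ cells with probability

$$q=(1-ju/Q)^d\ge e^{-2dju/Q}\ge e^{-8\kappa g^2c}.$$

It misses a given set of $(j+1/g)u$ cells with probability

$$q'\le q\,(1-u/(gQ))^d\le qe^{-3\kappa g}.$$

Take $M=\lceil2\kappa u/q\rceil\le3\kappa u/q$ independent sets of this kind. Then (a) fails with probability at most $e^{\kappa u}e^{-Mq}\le e^{-\kappa u}$. Since $9\kappa g\le e^{\kappa g}$, (b) fails with probability at most

$$e^{\kappa u}\binom{M}{u/g}(q')^{u/g}\le e^{\kappa u}\big(9\kappa g\,e^{-3\kappa g}\big)^{u/g}\le e^{-\kappa u}.$$

So some choice has both properties. Finally,

$$cM\le3\kappa cu\,e^{8\kappa g^2c}\le ue^{9\kappa g^2c}=\Gamma u.\qquad ■$$

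### Parameters

From now on assume (2), and let $n$ be large. Fix integers $g\ge4$ and $h\ge1$ with $g\le2^{h+1}$. Let $k\ge3$ be an integer, which may depend on $n$. Set

$$c=2^hk,\qquad J=\Big\lfloor\frac{(1-2/g)\log_2\rho}{h+1}\Big\rfloor,\qquad \beta=\Big\lceil\exp\Big(g+\frac{g\ln N}{J}\Big)\Big\rceil .$$

For each stage $s=1,\dots,J$ put

$$u_s=g\,2^{(h+1)(s-1)},\qquad W_s=4cu_s,\qquad Q_s=\beta W_s .$$

In both applications we shall verify that

$$2\Gamma\le\rho^{1/g}.\tag{8}$$

Since $u_J\le\rho^{1-2/g}$, this gives

$$W_s\le Q_s\le\Gamma u_s,\qquad \sum_s\Gamma u_s\le\rho^{1-1/g}.\tag{9}$$

Given an ordering of $[N]$, the *windows of stage $s$* are its first $\lfloor N/W_s\rfloor$ consecutive groups of $W_s$ labels.

**LEMMA 4:** Assume (8). For large $n$ there are surjections $\varphi_s:[N]\to[Q_s]$ such that, for every ordering of $[N]$,

$$\sum_{s=1}^J\ \sum_{X\text{ a window of stage }s}|\varphi_s(X)|\ \ge\ (1-2/g)NJ.\tag{10}$$

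**PROOF:** Choose all values $\varphi_s(a)$ independently and uniformly. By (9), the probability that some map is not onto is at most $JN\exp(-N^{1/g})=o(1)$.

Fix an ordering. Call $(s,a)$ a *repeat* if $a$ lies in a window of stage $s$ and an earlier label of that window has the same image under $\varphi_s$. Expose the values in order. Each pair is then a repeat with conditional probability at most $W_s/Q_s=1/\beta$. So the probability of at least $NJ/g$ repeats is at most

$$2^{NJ}\beta^{-NJ/g}\le(2/e)^{NJ}N^{-N}.$$

Summing over the $N!$ orderings gives $o(1)$. Finally, each stage leaves fewer than $W_s\le N/g$ labels outside its windows. ■

### The Polytope

For $s=1,\dots,J$ in turn, and within stage $s$ for $j=k,\dots,c$ in turn, take the list of Lemma 3 with $u=u_s$. Append the preimages of its members under $\varphi_s$ to the list $T_1,T_2,\dots$. These preimages are nonempty, and we call them *block $j$* of stage $s$.

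Let $P$ be the resulting polytope (6). By (9), its number of inequalities is at most

$$N+\rho^{1-1/g}\le n+\rho\le m.$$

Fix a stage $s$ and write $u=u_s$. For a vertex $v$, let $Y_j(v)=\varphi_s(H_i(v))$, where $i$ is the last index of block $j$. Define $Y_{k-1}(v)$ in the same way from the last index before the stage, taking $i=0$ when $s=1$. The sets $Y_j(v)$ increase with $j$ and contain the cell of the label of $v$.

Call a collection $V$ of vertices *$j$-stable* if at least $u/g$ sets of block $j$ are tight at every vertex of $V$.

**LEMMA 5:** (a) For $k\le j\le c$, exactly $|Y_j(v)|-|Y_{j-1}(v)|$ sets of block $j$ are tight at $v$, and

$$ju<|Y_j(v)|\le(j+2/g)u.$$

(b) Let $k<j\le c$. Every single vertex is $j$-stable. If $V$ is $j$-stable and $Z=\bigcup_{v\in V}Y_{j-1}(v)$, then

$$|Z|<(j+1)u,\qquad |Z\setminus Y_{j-1}(v)|<2u\quad(v\in V).$$

**PROOF:** We prove (a) stage by stage, together with the assertion that $|H_i(v)|\le ku_s$ just before stage $s$. That assertion is clear for $s=1$.

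A set $\varphi_s^{-1}(S)$ misses $H_i(v)$ exactly when $S$ misses $\varphi_s(H_i(v))$. By Lemma 2(b), each tight set of the stage adds exactly one cell to this image, and the other sets add none. This gives the number of tight sets. Also, $Y_j(v)$ meets every member of the $j$th list, so $|Y_j(v)|>ju$ by Lemma 3(a).

By induction, the image has at most $ju$ cells at the start of block $j$. If it reaches $(j+1/g)u$ cells, Lemma 3(b) permits fewer than $u/g$ further tight sets in the block. Hence $|Y_j(v)|\le(j+2/g)u$.

The whole stage has at most $|Y_c(v)|\le(c+1)u$ tight sets. At its end, therefore,

$$|H_i(v)|\le(k+c+1)u\le2cu=k\,2^{h+1}u,$$

as required for the next stage.

For (b), part (a) shows that more than $(1-2/g)u\ge u/g$ sets of block $j$ are tight at each vertex. Every set of block $j$ that is tight throughout $V$ is the preimage of a set disjoint from $Z$. So Lemma 3(b) gives $|Z|<(j+1/g)u$, while $|Y_{j-1}(v)|>(j-1)u$ by (a). ■

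## 5. ARBITRARY PIVOTS

Fix $g\ge4$, and take $h=g$ and $k=g^2$. Then $c$ is a constant, and by (2),

$$\ln\Gamma=O(\ln n/\ln\rho)=o(\ln\rho).$$

Thus (8) holds for large $n$.

Take any list of vertices with $\bar x$ in its convex hull. By (7), we may pass to a sublist with exactly one vertex of each label. This orders the labels, and we regard each window as a segment of the sublist. The next proposition says that every doubling of the block number costs almost one release per cell of the window.

**PROPOSITION:** Let $X$ be a window of stage $s$, and put $u=u_s$ and $p=|\varphi_s(X)|$. Let $K\in\{k,2k,4k,\dots,c/2\}$. The steps within $X$ make at least

$$\frac{g-2}{g+4}\,p-Ku$$

releases from the blocks $j$ of stage $s$ with $K<j\le2K$.

**PROOF:** Split these blocks into $q=K/g\ge g$ *bands*. Band $t$ consists of the blocks with $K+(t-1)g<j\le K+tg$.

For each band, cut $X$ from left to right into *epochs*. Each epoch is made as long as possible subject to being $j$-stable for some block $j$ of the band. Let $\nu$ be the total number of epochs in all $q$ bands.

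*Each epoch but the last forces many releases.* By Lemma 5(a), every vertex has at least $(g-1)u$ tight sets in a band. Consider an epoch that is not the last of its band, together with the next vertex. Fewer than $u/g$ sets of each block, and so fewer than $u$ sets of the band, are tight at all these vertices. Hence at least $(g-2)u$ sets of the band are released between the first vertex of the epoch and the first vertex of the next epoch. The number of releases is thus at least

$$(g-2)u(\nu-q)\ge(g-2)u\nu-Ku.\tag{11}$$

*There are many epochs.* For each epoch $E$, choose a block $j$ of its band for which it is stable, and put $Z(E)=\bigcup_{v\in E}Y_{j-1}(v)$. If $E$ belongs to band $t$, Lemma 5(b) gives

$$|Z(E)|\le(K+tg+1)u.\tag{12}$$

If $t<q$, let the *parent* $E'$ of $E$ be the epoch of band $t+1$ containing the first vertex $v$ of $E$. Then $Z(E')\supseteq Y_{j-1}(v)$, so

$$|Z(E)\setminus Z(E')|<2u.\tag{13}$$

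For each of the $p$ cells in $\varphi_s(X)$, choose a vertex of $X$ whose label maps to it. The *route* of the cell starts at the epoch of band 1 containing that vertex and follows parents to band $q$. The cell belongs to $Z(E)$ for the first epoch $E$ of its route. Discard the cell unless it belongs to $Z(E)$ for every epoch of its route. By (13), at most $2u\nu$ cells are discarded.

Group the remaining cells by the last epoch of their routes. Routes from different groups share no epoch. Consider a group of $\ell$ cells whose routes use $\sigma$ epochs in all. Let $t$ be the first band in which all its routes coincide. The group uses at least two epochs in each earlier band, so

$$\sigma\ge q+t-1\ge g.$$

All $\ell$ cells lie in the set $Z(E)$ of the common epoch in band $t$. By (12),

$$\ell\le\big((q+t)g+1\big)u\le(\sigma g+g+1)u\le(g+2)u\sigma .$$

Summing over the groups and adding the discarded cells gives $p\le(g+4)u\nu$. Substitute this in (11). ■

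**PROOF OF THEOREM 1:** Different stages, and different values of $K$, concern different inequalities. Different windows of one stage concern different steps. So the bounds of the Proposition may be added.

There are $h=g$ values of $K$, and their sum is less than $c$. Stage $s$ has at most $N/(4cu_s)$ windows. By (10), the length of the list is at least

$$NJ\Big(\frac{(g-2)^2}{g+4}-\frac14\Big).$$

With (3) and the definition of $J$, this gives

$$\liminf_{n\to\infty}\frac{\pi(n,m)}{n\log_2\rho}\ \ge\ \frac{1-2/g}{g+1}\Big(\frac{(g-2)^2}{g+4}-\frac14\Big).$$

The right side tends to 1 as $g\to\infty$. The upper bound was proved in Section 2. ■

## 6. PIVOTS ALONG EDGES

An edge walk changes each set $Y_j$ only gradually. As a result, it pays a constant per cell in every block, rather than in every doubling.

**PROOF OF THEOREM 2:** Take $g=4$, $h=1$, and

$$k=\big\lfloor\gamma\ln\rho/\sqrt{\ln n}\big\rfloor,$$

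where $\gamma>0$ is a small absolute constant. By (2), $k\to\infty$. We have $c=2k$ and $J=\lfloor\frac14\log_2\rho\rfloor$. Since $\rho\le n$, we also have $\ln(2e\beta)=O(\ln n/\ln\rho)$. Thus $\ln\Gamma=O(\gamma^2\ln\rho)$ with an absolute implied constant, and (8) holds if $\gamma$ is small enough.

Consider an edge walk with $\bar x$ in the convex hull of its vertices. By (7), we can mark one occurrence of each label, and the marks order the labels. Each window determines the subwalk from its first mark to its last. The subwalks of one stage have no step in common.

Fix a window $X$ of stage $s$ and a block $j$ with $k<j\le c$. Write $u=u_s$ and $p=|\varphi_s(X)|$. Cut the whole vertex sequence of the subwalk, from left to right, into $\nu$ epochs, each as long as possible subject to being $j$-stable.

The union of the sets $Y_{j-1}(v)$ along the subwalk has at least $p$ cells. The first vertex contributes at most $cu$. By Lemma 5(b), each epoch adds at most $2u-1$ cells to those of its first vertex. By Lemma 2(d), the step to the next epoch adds at most one more. Hence

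$$p\le cu+2u\nu .$$

Every vertex has more than $u/2$ tight sets in block $j$. Fewer than $u/4$ of them stay tight through an epoch and the following vertex. So the number of releases from block $j$ in the subwalk is at least

$$\frac u4(\nu-1)\ \ge\ \frac{p-(c+2)u}{8}\ \ge\ \frac{p-W_s/3}{8},$$

where we used $c\ge6$.

Add this over the $k$ blocks, the windows, and the stages. By (10), the number of steps of the walk is at least

$$\frac k8\Big(\frac{NJ}2-\frac{NJ}3\Big)=\frac{kNJ}{48}=\Omega\Big(\frac{n(\log\rho)^2}{\sqrt{\log n}}\Big).\qquad ■$$

### Remarks

1. The lower bounds use only that every coordinate of $\bar x$ exceeds $\varepsilon$. Such points lie in $P$ and fill a fraction $(1-N\varepsilon)^n\ge1-1/N$ of the simplex. So almost every point of these polytopes is hard. The polytopes of Section 4 have encoding length polynomial in $n$.

2. An algorithm might store tableaux and resume from any of them. Its pivots then form a tree, which can be traversed with twice as many pivots. So the lower bounds lose at most a factor of 2.

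3. Theorem 2 does not come from a large diameter. Apply Lemma 2(c) to the list $T_1,\dots,T_{i-1}$. It shows that the $i$th inequality cuts off exactly the vertices of the face $z(T_i)=0$, if there are any. Thus $P$ arises from a simplex by truncating faces. The dual operation, stellar subdivision, preserves vertex decomposability, and that property implies the Hirsch bound [12]. The diameter in Theorem 2 is therefore at most $R+1\le n^{3/4}+1$.

4. We have not determined $\pi(n,m)$ in general when (2) fails, and we do not claim that the order in Theorem 2 is best possible.

## REFERENCES

[1] Akgül, M., "An Algorithmic Proof of the Polyhedral Decomposition Theorem," *Naval Research Logistics*, **35** (1988).

[2] Barba, L., et al., "Weight Balancing on Boundaries and Skeletons," in *Proceedings of the 30th Symposium on Computational Geometry*, ACM, 2014.

[3] Dadush, D., Koh, Z. K., Natura, B., Olver, N., and Végh, L. A., "Solving Classes of Linear Programs with Strongly Polynomial Straight Line Complexity in Strongly Polynomial Time," arXiv:2610.26073 (2026).

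[4] Dobbins, M. G., "A Point in a $nd$-Polytope is the Barycenter of $n$ Points in its $d$-Faces," *Inventiones Mathematicae*, **199**, 287–292 (2015).

[5] Dobbins, M. G. and Frick, F., "Barycenters of Points in Polytope Skeleta," arXiv:1809.01613 (2018).

[6] Feinberg, E. A. and Rothblum, U. G., "Splitting Randomized Stationary Policies in Total-Reward Markov Decision Processes," *Mathematics of Operations Research*, **37**, 129–153 (2012).

[7] Grötschel, M., Lovász, L., and Schrijver, A., "The Ellipsoid Method and its Consequences in Combinatorial Optimization," *Combinatorica*, **1**, 169–197 (1981).

[8] Hoeksma, R., Manthey, B., and Uetz, M., "Efficient Implementation of Carathéodory's Theorem for the Single Machine Scheduling Polytope," *Discrete Applied Mathematics*, **215**, 136–145 (2016).

[9] Knuth, D. E., *The Art of Computer Programming, Vol. 3: Sorting and Searching*, 2nd ed., Addison-Wesley, Reading, 1998.

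[10] Mirrokni, V., Paes Leme, R., Vladu, A., and Wong, S. C., "Tight Bounds for Approximate Carathéodory and Beyond," arXiv:1512.08602 (2015).

[11] Pătraşcu, M. and Demaine, E. D., "Logarithmic Lower Bounds in the Cell-Probe Model," *SIAM Journal on Computing*, **35**, 932–963 (2006).

[12] Provan, J. S. and Billera, L. J., "Decompositions of Simplicial Complexes Related to Diameters of Convex Polyhedra," *Mathematics of Operations Research*, **5**, 576–594 (1980).

[13] Sipser, M., "Expanders, Randomness, or Time versus Space," *Journal of Computer and System Sciences*, **36**, 379–383 (1988).
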